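# Bounded Noise Removes the Exponential Slowdown in Word-of-Mouth Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a chain of $m$ Bayesian agents that estimate a Gaussian state. Each agent passes a noisy copy of its conditional mean to the next, and the last agent sets the prior for all. For Gaussian link noise, Krishnamurthy and Rojas showed that the error after $k$ rounds decays as $k^{-1/(2^m-1)}$. We determine how far this rate can be improved by changing only the shape of the link noise. For uniform noise, or Gaussian noise truncated at any level, the error decays as $k^{-1/m}$, and we find the exact constant. We prove that no log-concave noise gives a better exponent. We also find the exponent of chains that mix different kinds of links, as a minimum over partitions of the chain. Every exponent between $1/(2^m-1)$ and $1/m$ occurs.

## I. Introduction and Problem Formulation

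Agents that learn from noisy reports of one another's estimates learn slowly. As the public belief sharpens, each agent corrects it less, and the correction is lost in the noise. Vives [2] showed that the error then decays as $k^{-1/3}$; see also [3]. Krishnamurthy and Rojas [1] showed that the effect compounds along a chain of $m$ Kalman filters, giving $k^{-1/(2^m-1)}$. They restore the rate $k^{-1}$ by inflating the prior variance of the relaying agents, whose reports are then no longer their best estimates. Later work treats moving states [4] and trees of linear estimators with arbitrary finite-variance noise [5]. In [5], each additional relay on a shortest path still at least halves the exponent.

This paper shows that the exponent need not decay exponentially in $m$, even when every agent reports its true conditional mean. With bounded link noise, a message occasionally lands near the edge of its range, which certifies that the sender made a correction. Bayesian agents therefore come to make rare corrections of undiminished size. Each further link makes these corrections rarer, but not smaller.

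It is classical that the edges of a density can speed up estimation when its Fisher information is infinite [6]; see [7] for a distributed version. The effect found here also occurs when the Fisher information is finite, provided the chain is long enough. Rare, decisive observations are also central to herding models [8] and to designed relays for Gaussian cascades [9]. Our lower bounds start from the van Trees inequality [11], used for interactive protocols as in [10]. The main difficulty is that the public posterior is random and non-Gaussian, and itself determines how informative the next round is.

### A. Problem Formulation

As in [1], the state is $\theta\sim\mathcal N(\bar\theta,\lambda_0)$, and Agent 1 observes $s_k=\theta+e_k$ with $e_k\sim\mathcal N(0,\lambda_e)$. There are $m\ge2$ agents. Link $j$, from Agent $j$ to Agent $j+1$, adds noise $w_k^{(j)}$ with a known log-concave density $f_j$, mean zero and variance $\lambda_w^{(j)}$. The state and all noises are independent. The protocol is
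$$
y_k^{(1)}=s_k,\qquad \mu_k^{(j)}=\mathbb E[\theta\mid\mathcal F_{k-1},y_k^{(j)}],\qquad y_k^{(j+1)}=\mu_k^{(j)}+w_k^{(j)},
$$
where $\mathcal F_k=\sigma(y_1^{(m)},\dots,y_k^{(m)})$. Thus Agent $m$ publishes the posterior $\pi_k$ of $\theta$ given $\mathcal F_k$, and every agent uses it as its next prior.

Let $P_k$ be the variance of $\pi_k$. We study
$$
D_k=\mathbb E(\theta-\mu_k^{(m)})^2=\mathbb EP_k .
$$
For Gaussian links this is the model of [1], and $D_k=1/\rho_k^{(m)}$, where $\rho_k^{(m)}$ is the precision computed there.

A density $f$ has *index* $\alpha\in[1,\infty)$ if it vanishes outside an interval $(-b,b)$ and $f(w)\asymp(b-|w|)^{\alpha-1}$ inside it. It has *index* $\infty$ if it is positive and $(\log f)'$ grows at most polynomially. Uniform and truncated Gaussian noises have index 1. A sum of $n$ independent centered uniform variables has index $n$. Gaussian and Laplace noises have index $\infty$.

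Theorem 1 gives the learning exponent in terms of the indices. Theorem 2 shows that no log-concave noise beats the exponent $1/m$, and Theorem 3 gives the exact asymptotics of noises that attain it. Positive constants $c,C$ may change from line to line. They never depend on $k$ or on the public prior. In the proofs we shift and rescale so that $\bar\theta=0$ and $\lambda_e=1$.

## II. Analysis

Consider one round with public prior $\pi$, of mean $\mu$ and variance $P$. Write $\mathbb P_\pi$ for the law of the round when the state is drawn from $\pi$. Write $\mathbb P_\theta$ for its law when the state equals $\theta$ and the agents still use $\pi$.

Let $X_0$ be the state minus $\mu$, and let $X_j=\mu^{(j)}-\mu$ be the correction of Agent $j$. Treat the sensor noise as $w^{(0)}$, with $\lambda_w^{(0)}=1$. The messages form a Markov chain, so
$$
X_{j+1}=\mathbb E_\pi[X_j\mid X_j+w^{(j)}],\qquad 0\le j<m. \tag{1}
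$$
Put $v_j=\mathbb E_\pi X_j^2$ and $v(\pi)=v_m$. The law of total variance, and comparison with the best linear estimate, give
$$
D_k-D_{k+1}=\mathbb E\,v(\pi_k),\qquad v_{j+1}\ge\frac{v_j^2}{v_j+\lambda_w^{(j)}}. \tag{2}
$$

Let $p_\theta$ be the density of $y^{(m)}$ under $\mathbb P_\theta$, and put $z=s-\theta$. The score and Fisher information of the round are
$$
u=\partial_\theta\log p_\theta(y^{(m)})=\mathbb E_\theta[z\mid y^{(m)}],\qquad J(\theta,\pi)=\mathbb E_\theta u^2\le1 .
$$
Set $J_k=J(\theta,\pi_k)$ and $\Lambda_k=\sum_{n<k}J_n$. Integration by parts gives $\mathbb E[(\theta-\mu_k^{(m)})(\log\pi_k)'(\theta)]=-1$. Moreover, $(\log\pi_k)'(\theta)$ is the orthogonal sum of $-\theta/\lambda_0$ and the scores of the first $k$ rounds. Cauchy–Schwarz then yields the van Trees inequality
$$
1/D_k\le1/\lambda_0+\mathbb E\Lambda_k. \tag{3}
$$

The next two subsections are heuristic and are not used in the proofs.

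### Two agents

When $P$ is small, $X_1$ is approximately $\mathcal N(0,P^2)$. A Gaussian link gives $v_2\approx CP^4$.

Now let the link noise be uniform on $(-b,b)$. Most messages tell Agent 2 almost nothing. With probability of order $P$, however, $X_1+w^{(1)}$ falls within $O(P)$ of $\pm b$. This bounds $X_1$ on one side, and Agent 2 makes a correction of order $P$. Hence $v_2\approx CP^3$, and (2) suggests $D_k\approx Ck^{-1/2}$.

### Three agents

A second Gaussian link would square $v_2$. A second uniform link instead passes on the rare correction $X_2$, at its full order $P$, with a further probability of order $P$. So two uniform links give $v_3\approx CP^4$, against $CP^8$ for two Gaussian links.

In general, a link of index $\alpha$ can be crossed in two ways. It can square the variance, or it can preserve a correction of size $x$ with probability of order $|x|^\alpha$. The rate should be set by the best combination.

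### $m$ agents

Partition $\{1,\dots,m\}$ into blocks of consecutive agents. If link $j$ has index $\alpha_j$, give the block $\{i,\dots,l\}$ the *factor* $2+\alpha_i+\dots+\alpha_{l-1}$. The *weight* of a partition is the product of its factors. Define
$$
\Gamma=\min_{\text{partitions}}\ \prod_{\text{blocks }\{i,\dots,l\}}\Big(2+\sum_{j=i}^{l-1}\alpha_j\Big),\qquad \beta=\frac1{\Gamma-1}. \tag{4}
$$

**Theorem 1.** *Suppose that link $j$ has index $\alpha_j\in[1,\infty]$. Then, for $k\ge2$,*
$$
c\,k^{-\beta}(\log k)^{-C}\le D_k\le C\,k^{-\beta}.
$$
*If only one partition attains the minimum in (4), then $D_k\asymp k^{-\beta}$. If all indices equal $\alpha$, then*
$$
\beta=\max\Big\{\frac1{2^m-1},\ \frac1{1+(m-1)\alpha}\Big\}, \tag{5}
$$
*and the minimizing partition is unique unless these two numbers coincide.*

**Remark 1.** For each fixed finite $\alpha$, the exponent is of order $1/m$ in long chains. For example, a sum of twelve uniform variables is a traditional substitute for a Gaussian, and its density is ten times continuously differentiable. With ten agents it gives the exponent $1/109$, while Gaussian noise gives $1/1023$.

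**Remark 2.** The order of the links affects the exponent. Suppose Gaussian links cut an otherwise uniform chain into runs of $m_1,\dots,m_n$ agents. Then $\Gamma=\prod_i(m_i+1)$. A single Gaussian link gives $\Gamma=2m$ at an end of the chain, but $\Gamma\approx m^2/4$ in the middle.

*Proof. Upper bound.* For $q\ge1$ let $F_q(x)=\min(x,x^q)$. The convex function $\int_0^x\min(t,1)^{q-1}dt$ lies between $F_q/q$ and $F_q$. Hence, for $V\ge0$,
$$
\mathbb EF_q(V)\ge F_q(\mathbb EV)/q. \tag{6}
$$

Take a block $\{i,\dots,l\}$ of a minimizing partition, with factor $g$. Its internal links have finite indices and supports $[-b_j,b_j]$. Since $X_j\ge(X_j+w^{(j)})-b_j$, equation (1) gives
$$
X_{j+1}\ge X_j+w^{(j)}-b_j .
$$
Condition on $X_i=x>0$. With probability at least $c\min(x,1)^{g-2}$, we have $w^{(j)}>b_j-x/(2m)$ for all $i\le j<l$, and then $X_l\ge x/2$. The case $x<0$ is symmetric. By (6) and (2),
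$$
v_l\ge c\,\mathbb E_\pi F_{g/2}(X_i^2)\ge cF_{g/2}(v_i)\ge cF_g(v_{i-1}).
$$
Since $F_q\circ F_{q'}=F_{qq'}$, composing over the blocks gives, for every prior,
$$
v(\pi)\ge cF_\Gamma(P). \tag{7}
$$
Now (2), (6) and $D_k\le\lambda_0$ imply $D_k-D_{k+1}\ge cD_k^\Gamma$. By convexity, $D_{k+1}^{1-\Gamma}-D_k^{1-\Gamma}\ge c$, so $D_k\le Ck^{-\beta}$.

*Lower bound.* Let $a_j=\alpha_j$ if $\alpha_j$ is finite, and $a_j=2^m$ otherwise. The partition into singletons has weight $2^m$, so this substitution changes neither $\Gamma$ nor the minimizers. By Lemma 1 of Appendix 1, we may apply Theorem 4 of Appendix 2 with these $a_j$.

Take $\gamma=\beta/2$ in that theorem. Since $\beta(\Gamma-2)=1-\beta$, its parts (a) and (b) give
$$
\mathbb E\Lambda_k\le Ck^\beta\log k+C(\log k)^{C_0}\sum_{n=1}^{k}n^{\beta-1}\le Ck^\beta(\log k)^{\max(1,C_0)}. \tag{8}
$$
The lower bound follows from (3).

*Removing the logarithm.* Suppose the minimizer is unique. Take $\gamma=\beta/5$ instead, and put $\zeta=1-2/\Gamma$. By Theorem 4(b) and (7), there is a constant $B$ such that
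$$
J_k\le(B+o(1))\,v(\pi_k)^\zeta \tag{9}
$$
on the events $G_k$ of that theorem. Write $\Delta_n=D_n-D_{n+1}$. Inequality (3), Theorem 4(a), and the inequalities of Jensen and Hölder give
$$
\begin{aligned}
\frac1{D_k}&\le(B+o(1))\sum_{n=1}^{k-1}\Delta_n^\zeta+o(k^\beta)\\
&\le(B+o(1))\Big(\sum_{n=1}^{k-1}n^{2\beta}\Delta_n\Big)^{\zeta}\Big(\sum_{n=1}^{k-1}n^{\beta-1}\Big)^{1-\zeta}+o(k^\beta).
\end{aligned}
$$
Let $\bar x$ be any finite number with $\bar x\ge\limsup k^\beta D_k$. Summation by parts gives
$$
\sum_{n=1}^{k-1}n^{2\beta}\Delta_n\le(2\bar x-k^\beta D_k+o(1))\,k^\beta .
$$
Multiply the bound on $1/D_k$ by $D_k$, and pass to a subsequence along which $k^\beta D_k$ tends to $\underline x=\liminf k^\beta D_k$. We obtain
$$
1\le B\beta^{\zeta-1}\,\underline x\,(2\bar x-\underline x)^\zeta. \tag{10}
$$
In particular, $\underline x>0$.

*Equal indices.* The case $\alpha=\infty$ is immediate. Otherwise, $\ell\mapsto\log(2+(\ell-1)\alpha)$ is strictly concave and lies above its chord on $[1,m]$. Summing over blocks, a partition with $n$ blocks has log-weight at least
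$$
\frac{n-1}{m-1}\log2^m+\frac{m-n}{m-1}\log(2+(m-1)\alpha).
$$
The inequality is strict for $1<n<m$, and is an equality for $n\in\{1,m\}$. This proves (5) and the claim about uniqueness. ∎

## III. The Fastest Attainable Convergence Rate

The densities proportional to $(1-w^2)^{\alpha-1}$ on $(-1,1)$ realize, by (5), every exponent in $[1/(2^m-1),\,1/m]$. The next theorem shows that no log-concave noise leaves this interval, whether or not it has an index.

**Theorem 2.** *For arbitrary log-concave link noises and $k\ge2$,*
$$
\frac{c}{k^{1/m}\log k}\le D_k\le\frac1{\rho_k^{(m)}},
$$
*where $\rho_k^{(m)}$ is the precision for Gaussian links with the same variances.*

*Proof.* By Lemma 1, Theorem 4 applies with all $a_j=1$. Then $\Gamma=m+1$ and the minimizer is unique, so $C_0=0$. The derivation of (8) used only Theorem 4. Together with (3), it gives the lower bound.

For the upper bound, let $\Psi$ be the composition of the maps $x\mapsto x^2/(x+\lambda_w^{(j)})$, applied in the order $j=0,\dots,m-1$. It is increasing, convex and 1-Lipschitz. By (2) and Jensen's inequality, $D_{k+1}\le D_k-\Psi(D_k)$, with equality for Gaussian links. Since $x-\Psi(x)$ is nondecreasing, induction completes the proof. ∎

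For index 1 the constant can also be found. Let $\nu_1$ be the standard normal law. Given $\nu_j$, put
$$
T_j(t)=\nu_j((t,\infty)),\qquad H_j(t)=\frac1{T_j(t)}\int_{(t,\infty)}x\,\nu_j(dx),
$$
where $t\in\mathbb R$ if $j=1$, and $t>0$ if $j\ge2$. Let $\nu_{j+1}$ be the image of the measure $T_j(t)\,dt$ under $H_j$. It is a measure on $(0,\infty)$. Define
$$
\kappa_m=2\int x^2\,\nu_m(dx).
$$
For example, $\kappa_2=2\int\phi^2/(1-\Phi)$, where $\phi$ and $\Phi$ are the standard normal density and distribution function. Lemma 4 shows that $0<\kappa_m<\infty$.

**Theorem 3.** *Suppose that each $f_j$ is even and has index 1, with edge height $\eta_j=f_j(b_j-)$. Then*
$$
\lim_{k\to\infty}k^{1/m}D_k=(mK)^{-1/m},\qquad K=\kappa_m\,\lambda_e^{-(m+1)/2}\prod_{j=1}^{m-1}\eta_j .
$$

*Proof.* Here $\Gamma=m+1$ and $\beta=1/m$. Apply Theorem 4 with $\gamma=\beta/5$. By Theorem 1 and Theorem 4(c), $\epsilon_k=\mathbb P(G_k^c)\to0$.

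Put $D_k'=\mathbb E[P_k;G_k^c]$. On $G_k$ use Theorem 4(d) and Jensen's inequality. On $G_k^c$ use (7), and (6) conditionally. This gives
$$
D_k-D_{k+1}\ge(K-o(1))(D_k-D_k')^{m+1}+\frac{c\,(D_k')^{m+1}}{\max(D_k,\epsilon_k)^{m}}.
$$
The coefficient of $(D_k')^{m+1}$ tends to infinity, so the right side is at least $(K-o(1))D_k^{m+1}$. Hence $D_{k+1}^{-m}-D_k^{-m}\ge mK-o(1)$, and
$$
\limsup k^{1/m}D_k\le\bar x:=(mK)^{-1/m}.
$$

By Theorem 4(d), inequality (9) holds with $B=K^{1-\zeta}$. For this value, $B\beta^{\zeta-1}=\bar x^{-1-\zeta}$. Writing $\xi=\underline x/\bar x\in[0,1]$, inequality (10) becomes
$$
1\le\xi(2-\xi)^\zeta\le1-(1-\xi)^2 .
$$
Thus $\xi=1$. Undoing the normalization $\lambda_e=1$ gives the stated $K$. ∎

**Remark 3.** Uniform noise, with $\eta_j=(12\lambda_w^{(j)})^{-1/2}$, is exactly the error of a uniform quantizer with subtractive dither [13]. Linear filters depend only on variances, so on such links they still have the rate in [1]. The improvement requires nonlinear Bayesian updates and publication of the full posterior.

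**Remark 4.** Truncating the Gaussian link noises of [1] at any finite level changes the exponent from $1/(2^m-1)$ to $1/m$. A distant truncation makes $\eta_j$ very small, so the improvement then appears only after a long time.

**Remark 5.** Theorem 2 needs some restriction on the noise. The upper bound of Theorem 1 did not use log-concavity or $\alpha_j\ge1$. For arcsine noise, whose density is unbounded with $\alpha=1/2$, it gives $D_k=O(k^{-2/(m+1)})$.

## Appendix 1: Conditional Means Across Noisy Links

Let $W$ have a log-concave density $f$. Define $d(y)$ as the supremum of those $t\in(0,1]$ for which $\log f$ is finite and $(1/t)$-Lipschitz on $(y-t,y+t)$, with $d(y)=0$ if there are none. If $t$ qualifies at $y$, then $t-|y-y'|$, when positive, qualifies at $y'$. So $d$ is 1-Lipschitz.

Call $f$ *$a$-regular*, where $1\le a<\infty$, if $\mathbb P(d(W)\le t)\le Ct^a$ for all $t>0$.

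**Lemma 1.** *Every log-concave density is 1-regular. One of finite index $\alpha$ is $\alpha$-regular. One of index $\infty$ is $a$-regular for every $a$.*

*Proof.* Let $t\le1$. The points where $f>0$ and the right derivative of $\log f$ lies in $[-1/t,1/t]$ form an interval. Its complement has probability at most $t\int|f'|\le2t\|f\|_\infty$. Points of the interval at distance at least $t$ from its ends have $d\ge t$. Hence $\mathbb P(d(W)<t)\le4t\|f\|_\infty$.

For finite index, $\log f$ has uniformly bounded oscillation on the interval of radius $(b-|y|)/2$ about $y$. Concavity bounds its slope by $C/(b-|y|)$ on the middle half of that interval. Thus $d(y)\ge c(b-|y|)$, which gives $\alpha$-regularity.

For index $\infty$, we have $d(y)\ge c(1+|y|)^{-C}$, and a log-concave variable has moments of all orders. ∎

The two terms in the next bound correspond to the two ways of crossing a link.

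**Lemma 2.** *Let $f$ be $a$-regular. Let $(U,X)$ be independent of $W$, with $\mathbb EU=0$. Put $Z=|U|+|X|$ and $\sigma^2=\mathbb EZ^2$. For $r>1$ with $r\ne a$,*
$$
\mathbb E\big|\mathbb E[U\mid X+W]\big|^r\le C\big(\sigma^{2r}+\mathbb EZ^{r+a}\big),
$$
*where $C$ depends only on $f,a,r$. For $r=a$, the same holds with $\sigma^{2r}\log(3+1/\sigma)$ in place of $\sigma^{2r}$.*

*Proof.* Assume $0<\sigma<\infty$. Put $Y=X+W$ and $S=\{\max(|X|,2\sigma)<d(Y)\}$. On $S^c$ we have $d(W)\le d(Y)+|X|\le2Z+2\sigma$. By Jensen's inequality and independence,
$$
\mathbb E\big|\mathbb E[U1_{S^c}\mid Y]\big|^r\le C\,\mathbb E[Z^r(Z+\sigma)^a]\le C\,\mathbb EZ^{r+a}.
$$

For fixed $y$ with $d(y)>2\sigma$, let
$$
V_y=1\{|X|<d(y)\}\,f(y-X)/f(y).
$$
The definition of $d$ gives $|V_y-1|\le2|X|/d(y)$. Since $\mathbb EU=0$, it follows that $|\mathbb E[UV_y]|\le2\sigma^2/d(y)$.

Also, $\mathbb P(|X|<d(y))\ge3/4$, and $V_y\ge\exp(-1)$ on that event. So the density $p$ of $Y$ satisfies $p(y)\ge f(y)\mathbb EV_y\ge f(y)/4$. Therefore
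$$
\mathbb E\big|\mathbb E[U1_S\mid Y]\big|^r=\int_{d(y)>2\sigma}\frac{|f(y)\mathbb E[UV_y]|^r}{p(y)^{r-1}}\,dy\le C\sigma^{2r}\,\mathbb E[d(W)^{-r};\,d(W)>2\sigma].
$$
Summing over dyadic ranges of $d(W)$ bounds the last expectation by $C$, $C\log(3+1/\sigma)$ or $C\sigma^{a-r}$, according as $r<a$, $r=a$ or $r>a$. Finally, $\sigma^{r+a}\le\mathbb EZ^{r+a}$. ∎

In the rest of the appendices, link $j$ is $a_j$-regular, $\Gamma$ is computed from (4) with the $a_j$, and $r_0=3+\sum_ja_j$. Norms $\|\cdot\|_r$ of random variables refer to $\mathbb P_\pi$.

**Lemma 3.** *Let $U_1$ be a function of $s$ with $\mathbb E_\pi U_1=0$, and put $U_j=\mathbb E_\pi[U_1\mid y^{(j)}]$. If $\|U_1\|_{r_0}+\|X_1\|_{r_0}\le\epsilon\le1/2$, then*
$$
\mathbb E_\pi U_m^2\le C\epsilon^\Gamma\log^{C_0}(1/\epsilon),
$$
*where $C_0=0$ if the minimizing partition is unique. If all $a_j=1$, then also $\mathbb E_\pi|X_j|^r\le C\epsilon^{r+j-1}$ for each $r\in(1,3]$.*

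*Proof.* Put $M_j(r)=\mathbb E_\pi(|U_j|+|X_j|)^r$. By the Markov property, $U_{j+1}=\mathbb E_\pi[U_j\mid X_j+w^{(j)}]$. Applying Lemma 2 to $(U_j,X_j)$ and to $(X_j,X_j)$ gives
$$
M_{j+1}(r)\le C\big(M_j(2)^r+M_j(r+a_j)\big), \tag{11}
$$
with a logarithmic factor in the first term if $r=a_j$. Also $M_1(r)\le\epsilon^r$ for $r\le r_0$.

Expand $M_m(2)$ using (11). Regard the first term as cutting link $j$, and the second as keeping it inside a block. This produces one term for each partition, equal to a constant times $\epsilon$ raised to the weight of that partition, possibly times a power of $\log(1/\epsilon)$.

A logarithm occurs only if some cut link $j$ is followed by a block with factor $g=a_j$. Let $g'\ge2$ be the factor of the preceding block. Merging the two blocks replaces $g'g$ by $g'+2g-2\le g'g$. So a unique minimizer carries no logarithm, and all other terms are then $O(\epsilon^\Gamma)$.

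If all $a_j=1$, the last claim follows from (11) by induction, since $r(j+1)\ge r+j$. ∎

We use the following facts from [12]. A kernel $Q\ge0$ is *TP2* if $Q(x,y)Q(x',y')\ge Q(x,y')Q(x',y)$ whenever $x<x'$ and $y<y'$. If $f$ is log-concave, then $f(y-x)$ is TP2. Compositions of TP2 kernels are TP2. If two variables are linked by a TP2 kernel, the conditional law of each is stochastically nondecreasing in the other.

**Lemma 4.** *Assume the hypotheses of Theorem 3, with all $a_j=1$. Consider a sequence of priors and numbers $\epsilon\to0$ such that $X_1/\epsilon$ is bounded in $L^{r_0}$ and converges in law to $\mathcal N(0,1)$. Then $v(\pi)/\epsilon^{m+1}\to K\in(0,\infty)$.*

*Proof.* Let $\tilde\nu_j$ be the law of $X_j/\epsilon$, with its mass divided by $\prod_{i=1}^{j-1}(\eta_i\epsilon)$. By Lemma 3,
$$
\int|x|^r\,d\tilde\nu_j\le C,\qquad r\in\{3/2,\,2,\,3\}. \tag{12}
$$
We know that $\tilde\nu_1\to\nu_1$ weakly. We show by induction that $\tilde\nu_j\to\nu_j$ vaguely on $(0,\infty)$ for $j\ge2$.

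Write $X_j+w^{(j)}=b_j+\epsilon t$. By (1), $\tilde\nu_{j+1}$ is the image of $\tilde T(t)\,dt$ under $\tilde H$, where
$$
\tilde T(t)=\int\frac{f_j(b_j+\epsilon(t-x))}{\eta_j}\,\tilde\nu_j(dx),\qquad
\tilde H(t)=\frac1{\tilde T(t)}\int x\,\frac{f_j(b_j+\epsilon(t-x))}{\eta_j}\,\tilde\nu_j(dx).
$$
The ratio in the integrands is bounded and tends to $1\{x>t\}$, uniformly for bounded $x$. The induction hypothesis and (12) give $\tilde T\to T_j$ and $\tilde H\to H_j$ for almost every $t$ in the domain of $T_j$. If $j\ge2$ and $t<0$, then $\tilde H(t)\to0$, because $X_j/\epsilon\to0$ in $L^2$.

Let $\psi$ be continuous with compact support in $(0,\infty)$. By Cauchy–Schwarz and (12),
$$
|\psi(\tilde H)|\,\tilde T\le C\tilde H^2\tilde T\le C .
$$
This function also eventually vanishes outside a fixed bounded interval. For large $t$, this follows from $\tilde H(t)\ge t$. For very negative $t$, it follows because $\tilde H$ is nondecreasing, by TP2, and $\lim\tilde H(t_0)$ lies below the support of $\psi$ for a suitable $t_0<0$.

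Dominated convergence now gives $\int\psi\,d\tilde\nu_{j+1}\to\int\psi\,d\nu_{j+1}$. The limit inherits (12), so $T_{j+1}$ and $H_{j+1}$ are finite. Also $T_{j+1}>0$, because $T_j>0$ and $H_j(t)\ge t$. This completes the induction.

The bounds (12) for $r=3/2$ and $r=3$ control $x^2$ near $0$ and $\infty$. Hence $\int_0^\infty x^2d\tilde\nu_m\to\kappa_m/2$. The same argument applies to $-X_j$. ∎

## Appendix 2: Concentration of the Public Posterior

Lemma 3 requires high moments of $X_1$, so we must show that the public posterior has thin tails. The first step is to show that Fisher information at $\theta$ also discriminates against distant states, whatever prior the agents use. Below, $\delta(h)$ denotes a bound of the form $C\exp(-c/h^2)$, whose constants may change.

**Lemma 5.** *For every prior, every $\theta$ and every $h\in(0,1]$, with $J=J(\theta,\pi)$,*
$$
\int\sqrt{p_\theta p_x}\le\exp(-ch^2J+\delta(h))\quad\text{if }|x-\theta|\ge h, \tag{13}
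$$
$$
\int p_{\theta+h}^2/p_\theta\le\exp(Ch^2J+\delta(h)). \tag{14}
$$
*All constants are absolute.*

*Proof.* If the kernel from the state to $y^{(j)}$ is TP2, then $\mu^{(j)}$ is nondecreasing in $y^{(j)}$. The next kernel, $f_j(y'-\mu^{(j)}(y))$, is then TP2 too. By induction, the kernels from the state and from $s$ to $y^{(m)}$ are TP2. In particular, $u$ and the ratios $p_{x'}/p_x$ with $x'>x$ are nondecreasing in $y^{(m)}$. The densities $p_x$ have a common positivity set, because the sensor noise is Gaussian.

Let $\ell(z)=\exp(hz-h^2/2)$. Let $\psi$ be a nondecreasing function of $y^{(m)}$ with $\mathbb E_\theta\psi=0$ and $\mathbb E_\theta\psi^2\le2$. Then $\bar\psi(z)=\mathbb E_\theta[\psi\mid z]$ is nondecreasing. For an independent copy $z'$ of $z$,
$$
2\mathbb E_\theta[\psi z]=\mathbb E[(\bar\psi(z)-\bar\psi(z'))(z-z')],\qquad
2\mathbb E_\theta[\psi\ell]=\mathbb E[(\bar\psi(z)-\bar\psi(z'))(\ell(z)-\ell(z'))].
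$$
Both integrands are nonnegative. When $|z|,|z'|\le1/h$, the second lies between $ch$ and $Ch$ times the first. The remaining region contributes at most $\delta(h)$ to each, by Cauchy–Schwarz. Thus
$$
ch\,\mathbb E_\theta[\psi z]-\delta(h)\le\mathbb E_\theta[\psi\ell]\le Ch\,\mathbb E_\theta[\psi z]+\delta(h). \tag{15}
$$

Taking $\psi=u$ gives $\mathbb E_{\theta+h}u\ge chJ-\delta(h)$. Splitting at $|z|=1/h$ and using $\mathbb E_\theta u^4\le3$ gives $\mathbb E_{\theta+h}u^2\le3J+\delta(h)$. Since $\mathbb E_\theta u=0$, Cauchy–Schwarz gives
$$
(\mathbb E_{\theta+h}u)^2\le4\Big(1-\int\sqrt{p_\theta p_{\theta+h}}\Big)\big(J+\mathbb E_{\theta+h}u^2\big).
$$
If $J\ge C\delta(h)/h$ with $C$ large, these bounds prove (13) for $x=\theta+h$. For smaller $J$, (13) is trivial after enlarging $\delta$.

For $x>\theta+h$, the functions $\sqrt{p_\theta/p_{\theta+h}}$ and $\sqrt{p_x/p_{\theta+h}}$ are monotone in opposite directions. Their covariance under $\mathbb P_{\theta+h}$ is therefore nonpositive, so $\int\sqrt{p_\theta p_x}\le\int\sqrt{p_\theta p_{\theta+h}}$. The case $x\le\theta-h$ follows by reflection.

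For (14), take $\psi=p_{\theta+h}/p_\theta-1=\mathbb E_\theta[\ell-1\mid y^{(m)}]$ and put $\chi^2=\mathbb E_\theta\psi^2$. By (15),
$$
\chi^2=\mathbb E_\theta[\psi\ell]\le Ch\,\mathbb E_\theta[\psi u]+\delta(h)\le Ch\chi\sqrt J+\delta(h).
$$
Hence $\chi^2\le Ch^2J+\delta(h)$. ∎

**Theorem 4.** *Let link $j$ be $a_j$-regular, let $\Gamma$ be computed with the $a_j$, and fix $\gamma\in(0,1/2]$. There are events $G_k$ with the following properties.*

*(a) For $k\ge2$, $\ \sum_{n<k}\mathbb E[J_n;G_n^c]\le Ck^{2\gamma}\log k$.*

*(b) For large $k$, on $G_k$ we have $P_k\le4k^{-2\gamma}$ and $J_k\le CP_k^{\Gamma-2}(\log k)^{C_0}$. Here $C_0=0$ if the minimizing partition is unique.*

*(c) If $D_k=O(k^{-5\gamma})$, then $\mathbb P(G_k)\to1$.*

*(d) Under the hypotheses of Theorem 3, with all $a_j=1$, uniformly on $G_k$,*
$$
v(\pi_k)=(K+o(1))P_k^{m+1},\qquad J_k\le(K+o(1))P_k^{m-1}.
$$

*Proof.* Put $h=k^{-\gamma}$ and $q=4(\Gamma+r_0)/\gamma$. With a large constant $N$, define $G_0=\emptyset$ and, for $k\ge1$,
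$$
G_k=\Big\{\int|x-\theta|^q\,\pi_k(x)\,dx\le2h^q\Big\},\qquad A_k=\{\Lambda_k\ge Nk^{2\gamma}\log k\}.
$$

Each round's likelihood, multiplied by $\exp(x^2/2)$, is a Laplace transform in the state $x$, and hence log-convex. So $\log\pi_k(x)+(k+1/\lambda_0)x^2/2$ is convex. Bounding this function below by its tangent at any point, and using $\int\pi_k=1$, gives
$$
\|\pi_k\|_\infty\le C\sqrt k,\qquad\text{and hence}\qquad P_k\ge c/k. \tag{16}
$$

*Part (a).* Let $R_n(x)$ be the likelihood ratio of the state $x$ against the true state $\theta$, based on $\mathcal F_n$. Suppose $|x-\theta|\ge h$. By (13), given $\theta$, the process
$$
\sqrt{R_n(x)}\,\exp(ch^2\Lambda_n-n\delta(h))
$$
is a supermartingale. Since $k\delta(h)$ is bounded, $\mathbb E[\sqrt{R_k(x)}\,1_{A_k}\mid\theta]\le Ck^{-cN}$. By (16),
$$
\pi_k(x)\le\|\pi_k\|_\infty\sqrt{\frac{\pi_k(x)}{\pi_k(\theta)}}\le C\sqrt k\,\sqrt{\frac{\pi_0(x)}{\pi_0(\theta)}R_k(x)}.
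$$
Integrating over $x$ and $\theta$, and using $\int\sqrt{\pi_0}<\infty$, we obtain
$$
\mathbb E\Big[1_{A_k}\int_{|x-\theta|\ge h}\pi_k(x)\,dx\Big]\le Ck^{1/2-cN}.
$$

A draw from $\pi_k$ has unconditional law $\pi_0$, so $\mathbb E\int|x-\theta|^{2q}\pi_k(x)dx\le C$. The Cauchy–Schwarz and Markov inequalities now give
$$
\mathbb P(A_k\setminus G_k)\le Ck^{\gamma q+1/4-cN/2}\le Ck^{-2} \tag{17}
$$
for $N$ large enough.

Finally, $\sum_{1\le n<k}J_n1_{A_n^c}\le Nk^{2\gamma}\log k+1$ on every path. To see this, consider the last $n<k$ at which $A_n$ fails, and use $J_n\le1$. Together with (17), this proves (a).

*Part (b).* Fix a realization $(\theta,\pi)=(\theta,\pi_k)$ in $G_k$, and consider the next round. Then $|\theta-\mu|\le2h$, $P\le4h^2$ and $\|X_0\|_q\le4h$. By (16), $h\le CP^\gamma$.

Apply Lemma 2 to the Gaussian sensor noise, with $U=X=X_0$, $r=r_0+1$ and $a=q-r$. It gives
$$
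\|X_1\|_{r_0+1}\le CP. \tag{18}
$$

Let $L=\phi(s-\theta)/\int\phi(s-x)\pi(x)dx$ be the likelihood ratio of $s$ under $\mathbb P_\theta$ against $\mathbb P_\pi$. Jensen's inequality gives $L\le\exp(2h|z|+2h^2)$. Put $U_1=PzL$. Since $\mathbb E_\pi|zL|^r=\mathbb E_\theta[|z|^rL^{r-1}]$,
$$
\mathbb E_\pi U_1=0,\qquad\|U_1\|_{r_0+1}\le CP. \tag{19}
$$

We also need that $L$ is rarely small. With $\xi=\mu+X_0-\theta$,
$$
L=\mathbb E_\pi[\exp(-w^{(0)}\xi-\xi^2/2)\mid s],\qquad 1-\exp(-w^{(0)}\xi-\xi^2/2)\le(1+|w^{(0)}|)|\xi|.
$$
Hence $\mathbb E_\pi(1-L)_+^q\le Ch^q$. By Jensen's inequality, the same bound holds for $L_m=\mathbb E_\pi[L\mid y^{(m)}]$. So the event $S=\{L_m<1-\sqrt h\}$ satisfies
$$
\mathbb P_\theta(S)\le\mathbb P_\pi(S)\le Ch^{q/2}.
$$

Bayes' formula gives $U_m=PuL_m$, and $J_k=\mathbb E_\pi[u^2L_m]$. Split this expectation according to $S$, using $\mathbb E_\theta u^4\le3$ on $S$. Since $h^{q/4}\le CP^\Gamma$,
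$$
J_k\le\frac{\mathbb E_\pi U_m^2}{(1-\sqrt h)P^2}+CP^\Gamma. \tag{20}
$$
By (18) and (19), Lemma 3 applies with $\epsilon=CP$. Together with (16), this proves (b).

*Part (c).* By (17), it suffices to show that $\mathbb P(A_k)\to1$. Put $h'=k^{-2\gamma}$ and $R_n=R_n(\theta+h')$. Let $\tau$ be the first $n$ with $\Lambda_n\ge Nk^{2\gamma}\log k$, capped at $k$. Then $\Lambda_\tau\le Nk^{2\gamma}\log k+1$.

By (14), given $\theta$, the process $R_n^2\exp(-Ch'^2\Lambda_n-n\delta(h'))$ is a supermartingale. Thus $\mathbb ER_\tau^2\le1+o(1)$. Since $\mathbb ER_\tau=1$, we have $R_\tau\to1$ in probability. On $A_k^c$ we have $\tau=k$, so
$$
\mathbb P(A_k^c)\le o(1)+\mathbb P(|\mu_k^{(m)}-\theta|\ge h'/2)+\mathbb P(R_k\ge1/2,\ |\mu_k^{(m)}-\theta|<h'/2).
$$
Changing the state from $\theta$ to $\theta+h'$ bounds the last term by
$$
2\int\pi_0(x-h')\,\mathbb P(|\mu_k^{(m)}-x|\ge h'/2\mid\theta=x)\,dx .
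$$
Both terms tend to zero, because $D_k/h'^2\to0$ and $\pi_0(\cdot-h')\to\pi_0$ in $L^1$.

*Part (d).* Take any sequence of realizations in $G_k$ with $k\to\infty$, and use the notation of part (b). With $\tilde s=s-\mu$,
$$
X_1=\frac{\int x\exp(\tilde sx-x^2/2)\,\pi(\mu+x)\,dx}{\int\exp(\tilde sx-x^2/2)\,\pi(\mu+x)\,dx}.
$$
For bounded $\tilde s$, we have $|\exp(\tilde sx-x^2/2)-1-\tilde sx|\le Cx^2$ for all $x$. Splitting at $|X_0|=\sqrt h$ gives
$$
\mathbb E_\pi|X_0|^3\le\sqrt h\,P+Ch^{q/2}=o(P).
$$
Hence $X_1/P-w^{(0)}\to0$ in $\mathbb P_\pi$-probability. By (18) and Lemma 4, $v(\pi)=(K+o(1))P^{m+1}$.

Also, $z-w^{(0)}\to0$ in probability, and $L\to1$ in probability because $\mathbb E_\pi L=1$ and $\mathbb E_\pi(1-L)_+\to0$. With (18) and (19), this yields $\|U_1-X_1\|_{r_0}=o(P)$. Applying Lemma 3 to $U_1-X_1$, rescaled to have norm $P$, gives
$$
\mathbb E_\pi(U_m-X_m)^2=o(P^{m+1}).
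$$
Therefore $\mathbb E_\pi U_m^2=(K+o(1))P^{m+1}$, and (20) proves (d). ∎

## References

[1] V. Krishnamurthy and C. R. Rojas. Slow convergence of interacting Kalman filters in word-of-mouth social learning. arXiv:2410.08447, 2024.

[2] X. Vives. How fast do rational agents learn? *Review of Economic Studies*, 60:329–347, 1993.

[3] C. Chamley. *Rational Herds: Economic Models of Social Learning*. Cambridge University Press, 2004.

[4] A. Da Col, C. R. Rojas, and V. Krishnamurthy. On word-of-mouth and private-prior sequential social learning. arXiv:2504.02913, 2025.

[5] A. Da Col and C. R. Rojas. Do hierarchical networks actually learn? Insights from word-of-mouth estimation. arXiv:2611.20806, 2026.

[6] I. A. Ibragimov and R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

[7] A. Vempaty and L. R. Varshney. The non-regular CEO problem. arXiv:1408.0573, 2014.

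[8] L. Smith and P. Sørensen. Pathological outcomes of observational learning. *Econometrica*, 68:371–398, 2000.

[9] Y. Polyanskiy and Y. Wu. Dissipation of information in channels with input constraints. arXiv:1405.3629, 2014.

[10] L. P. Barnes and A. Özgür. Fisher information and mutual information constraints. arXiv:2102.05802, 2021.

[11] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

[12] S. Karlin. *Total Positivity*, Vol. I. Stanford University Press, 1968.

[13] R. M. Gray and T. G. Stockham. Dithered quantizers. *IEEE Transactions on Information Theory*, 39:805–812, 1993.
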